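# A short convergence proof for bent line searches in bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Neumaier and Azmi for their active set method BOPT. As in the original proof, every line search is taken to return a step satisfying their sufficient descent condition. The objective function only needs to be continuously differentiable. We show that the reduced gradient becomes arbitrarily small unless the method stops at a stationary point or the function values tend to $-\infty$. The iterates need not be bounded.

Under the same assumptions, every limit point is stationary. If the iterates converge, the variables that are strongly active at the limit are fixed after finitely many iterations.

**Contents**

1. Introduction
2. Bound constraints and the reduced gradient
3. The algorithm
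4. Convergence
5. Limit points and strongly active variables
6. Remarks on the line search

## 1 Introduction

We consider the bound constrained optimization problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbf x:=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},\tag{1}$$

where $f$ is continuously differentiable and the bounds may be infinite.

Many methods for (1) search along the projection of a ray into the box. Their analysis must deal with variables that lie very close to a bound, since these can make a step very short. Bertsekas [2] and Ferry et al. [4] treat such variables by enlarging the active set. The method BOPT of Neumaier & Azmi [7] works with the exact active set and a line search based on the quotient of Goldstein [5]. It is implemented in Kimiaei et al. [6].

The main result of [7] is its Theorem 11.1: for a Lipschitz continuous gradient, BOPT stops at a stationary point, or produces unbounded iterates, or makes the reduced gradient arbitrarily small and has a stationary limit point. The proof uses an efficiency estimate for the line search, three propositions on projected rays, and separate arguments for limited and unlimited zigzagging. One of these propositions fails as stated (Section 6). A later treatment appeared in Neumaier et al. [8]. Its full text was not available for this work, so all comparisons refer to [7].

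We prove the theorem (Theorem 4.1) by a single contradiction argument. Suppose the function values are bounded below and the reduced gradient stays away from zero. Then the whole sequence of iterates converges, so the gradient components with nonzero limit eventually keep their signs. The line search forces every late step to run into a bound in one of these components, and a count shows that this cannot continue forever. The argument needs no Lipschitz constant, no efficiency estimate and no limiting search directions. Sections 2–4 contain the complete proof, and Sections 5 and 6 are supplements.

Several ingredients are known. Deducing finite path length from a decrease proportional to the step length is a standard device; see Absil et al. [1]. The contradiction from Goldstein quotients tending to 1 is taken from [7]. Counting the steps that enlarge the active set is common in active set methods; see [7] and Birgin et al. [3, Theorem 2.5]. The contribution here is to establish convergence of the whole sequence first, which makes it possible to count also the iterations that free variables.

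## 2 Bound constraints and the reduced gradient

We fix a **monotone** norm, so that $|s|\le|d|$ componentwise implies $\|s\|\le\|d\|$. Its dual norm satisfies $|y^Ts|\le\|y\|_*\|s\|$. For an index set $I$, the vector $y_I$ is obtained from $y$ by setting the components outside $I$ to zero. The gradient of $f$ is denoted by $g(x)$.

At a point $x\in\mathbf x$, the index $i$ is **active** if $x_i\in\{\underline x_i,\overline x_i\}$, and **free** otherwise. It is **strongly active** if

$$x_i=\underline x_i,\ \ g_i(x)>0\qquad\text{or}\qquad x_i=\overline x_i,\ \ g_i(x)<0.$$

The **reduced gradient** $g_{\rm red}(x)$ is obtained from $g(x)$ by setting the strongly active components to zero; this agrees with [7, (51)]. The point $x$ is **stationary** if $g_{\rm red}(x)=0$.

The following fact is a form of the first assertion of [7, Theorem 8.2].

**2.1 Proposition.** *If $\widehat x\in\mathbf x$ is not stationary, then $\|g_{\rm red}\|_*$ is bounded away from zero on a neighborhood of $\widehat x$ in $\mathbf x$.*

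*Proof.* For some $i$, either $g_i(\widehat x)>0$ and $\widehat x_i>\underline x_i$, or $g_i(\widehat x)<0$ and $\widehat x_i<\overline x_i$. These strict inequalities persist near $\widehat x$. There $g_{\rm red}(x)_i=g_i(x)$, which is close to $g_i(\widehat x)\ne0$. □

## 3 The algorithm

The **projection** into the box is given by $\pi[x]_i:=\max(\underline x_i,\min(x_i,\overline x_i))$. Each iteration uses a **working set** $I$, which is one of

$$I_-(x):=\{i\mid i\text{ is free at }x\},\qquad I_+(x):=I_-(x)\cup\{i\mid g_{\rm red}(x)_i\neq0\}.$$

The iteration is **freeing** if $I\ne I_-(x)$. With $g=g(x)$, the search direction $q\ne0$ must satisfy

$$q=q_I,\qquad g_I^Tq_I\le-\delta\|g_I\|_*\|q_I\|,\tag{2}$$

$$g_iq_i\le0\ \text{ for all } i\quad\text{if the iteration is freeing.}\tag{3}$$

The step size $\alpha>0$ along the **bent search path** $\pi[x+\alpha q]$ must satisfy the **sufficient descent condition**

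$$\mu(\alpha)\,|\mu(\alpha)-1|\ge\beta,\qquad\text{where}\quad\mu(\alpha):=\frac{f(\pi[x+\alpha q])-f(x)}{\alpha\,g^Tq}.\tag{4}$$

In [7], the **Goldstein quotient** $\mu$ is written with the initial tangent of the path in place of $q$. The two vectors coincide. Indeed, $q_i\ne0$ is possible for an active $i$ only in a freeing iteration and only if $g_{\rm red}(x)_i\ne0$, and then (3) makes $q_i$ point into the box.

**3.1 Algorithm. (BOPT** [7, Algorithm 9.1]**)**

Input: $x^0\in\mathbf x$

Parameters: $0<\beta<\frac14$, $\ 0<\delta<1$, $\ 0<\rho\le1$

> $x=x^0$; $I=I_+(x)$;
>
> while $g_{\rm red}(x)\ne0$,
>
> > choose $q\neq0$ with (2) and (3);
> >
> > find $\alpha>0$ with (4), and replace $x$ by $\pi[x+\alpha q]$;
> >
> > $I=I_-(x)$;
> >
> > if $\|g_I(x)\|_*^2<\rho\|g_{\rm red}(x)\|_*^2$, then $I=I_+(x)$;
>
> end;

The range of $\rho$ includes the range $\rho<1/n$ used in [7]. As in the convergence proof there, we assume that every line search ends with a step size satisfying (4). How it is found does not matter. Proposition 6.1 shows that the line search of [7], run without a maximal step size, finds one whenever $f$ is bounded below on the path.

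Let $x^\ell$, $q^\ell$, $\alpha_\ell$, $\mu_\ell$ be the point, direction, step size and Goldstein quotient of iteration $\ell$. We write

$$f_\ell:=f(x^\ell),\qquad g^\ell:=g(x^\ell),\qquad d^\ell:=\alpha_\ell q^\ell\neq0,\qquad s^\ell:=x^{\ell+1}-x^\ell.$$

Thus $d^\ell$ is the step before projection and $s^\ell$ is the step after projection. Clearly $|s^\ell|\le|d^\ell|$, hence $\|s^\ell\|\le\|d^\ell\|$. We say that $i$ is **cut** in iteration $\ell$ if $s_i^\ell\ne d_i^\ell$. In this case

$$d_i^\ell<0,\ \ x_i^{\ell+1}=\underline x_i\qquad\text{or}\qquad d_i^\ell>0,\ \ x_i^{\ell+1}=\overline x_i.\tag{5}$$

**3.2 Proposition.** *(i) With $\kappa:=\delta\sqrt\rho$, every iteration satisfies*

$$-(g^\ell)^Td^\ell\ge\kappa\|g_{\rm red}(x^\ell)\|_*\|d^\ell\|>0,\qquad f_\ell-f_{\ell+1}\ge\beta\kappa\|g_{\rm red}(x^\ell)\|_*\|s^\ell\|.\tag{6}$$

*(ii) If $i$ is strongly active at $x^k$ and $g_i^\ell$ has the same sign for all $\ell\ge k$, then $i$ is strongly active at $x^\ell$ and $d_i^\ell=0$ for all $\ell\ge k$.*

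*Proof.* (i) We always have $\|g_I\|_*^2\ge\rho\|g_{\rm red}\|_*^2$, since either this was tested, or $I=I_+(x)$ and $g_I=g_{\rm red}$. With (2), this gives the first inequality. Condition (4) forces $\mu_\ell>0$, and if $\mu_\ell<1$ it gives $\beta\le\mu_\ell(1-\mu_\ell)\le\mu_\ell$. So $\mu_\ell\ge\beta$ in all cases, and the second inequality follows from $f_\ell-f_{\ell+1}=-\mu_\ell(g^\ell)^Td^\ell$.

(ii) A strongly active index lies in neither working set, so $d_i^k=0$. Hence $x_i$ stays at its bound while $g_i$ keeps its sign, and $i$ is strongly active at $x^{k+1}$. The claim follows by induction. □

## 4 Convergence

**4.1 Theorem.** *Let $f$ be continuously differentiable, and let the $x^\ell$ be generated by Algorithm 3.1, with every line search returning a step size that satisfies* (4)*. If the iteration does not stop, then*

$$\lim_{\ell\to\infty}f_\ell=-\infty\qquad\text{or}\qquad\inf_{\ell\ge0}\|g_{\rm red}(x^\ell)\|_*=0.\tag{7}$$

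*In particular, one of the following holds:*

*(i) The algorithm ends at a stationary point after finitely many iterations.*

*(ii) The $f_\ell$ converge to some $\widehat f\in\mathbb R$, we have $\inf_\ell\|g_{\rm red}(x^\ell)\|_*=0$, and the $x^\ell$ have a limit point $\widehat x$ with $f(\widehat x)=\widehat f\le f(x^0)$ and $g_{\rm red}(\widehat x)=0$.*

*(iii) $\sup_\ell\|x^\ell\|=\infty$.*

*Proof.* Suppose that the iteration is infinite and (7) fails. Then the decreasing sequence $f_\ell$ is bounded below, and by (6) there is a $c>0$ with

$$-(g^\ell)^Td^\ell\ge c\|d^\ell\|,\qquad f_\ell-f_{\ell+1}\ge\beta c\|s^\ell\|\qquad\text{for all }\ell.\tag{8}$$

**Step 1: The iterates converge.** Summing the second inequality gives $\sum_\ell\|s^\ell\|<\infty$. Hence $x^\ell$ converges to some $x^*\in\mathbf x$. Put $g^*:=g(x^*)$ and $J:=\{i\mid g^*_i\ne0\}$.

**Step 2: Every late iteration cuts an index in $J$.** By the mean value theorem, $f_{\ell+1}-f_\ell=g(\xi^\ell)^Ts^\ell$ for some $\xi^\ell$ between $x^\ell$ and $x^{\ell+1}$. If iteration $\ell$ cuts no index in $J$, then $(g^*)^Ts^\ell=(g^*)^Td^\ell$, and (8) gives

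$$|\mu_\ell-1|=\frac{\big|(g(\xi^\ell)-g^*)^Ts^\ell+(g^*-g^\ell)^Td^\ell\big|}{|(g^\ell)^Td^\ell|}\le\frac{\|g(\xi^\ell)-g^*\|_*+\|g^*-g^\ell\|_*}{c}.$$

The right side tends to zero. Since (4) keeps $\mu_\ell$ away from 1, there are only finitely many such $\ell$.

**Step 3: Counting the cuts.** Choose $N$ so that for all $\ell\ge N$, iteration $\ell$ cuts an index in $J$, and $g_j^\ell$ has the sign of $g_j^*$ for all $j\in J$. Let $\ell\ge N$, and let $i\in J$ be cut in iteration $\ell$.

If the iteration is freeing, then by (3), $d_i^\ell$ has the sign opposite to that of $g_i^\ell$, and hence of $g_i^{\ell+1}$. By (5), $i$ is strongly active at $x^{\ell+1}$, so by Proposition 3.2(ii) it is never cut again. Therefore at most $n$ iterations $\ell\ge N$ are freeing.

If the iteration is not freeing, then $d^\ell$ vanishes at all active indices, which therefore stay active. By (5), $i$ is free at $x^\ell$ and active at $x^{\ell+1}$. So from some point on, the number of active indices increases in every iteration. This is impossible, and (7) is proved.

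Finally, suppose that neither (i) nor (iii) holds. Then the iterates form an infinite sequence in a compact subset of $\mathbf x$, so the $f_\ell$ decrease to a finite limit $\widehat f$. By (7), the nonzero vectors $g_{\rm red}(x^\ell)$ tend to zero along a subsequence, on which we may assume $x^\ell\to\widehat x$. Continuity gives $f(\widehat x)=\widehat f\le f(x^0)$, and Proposition 2.1 gives $g_{\rm red}(\widehat x)=0$. Thus (ii) holds. □

Statements (i)–(iii) are those of [7, Theorem 11.1], here obtained without Lipschitz continuity of the gradient.

It is conjectured in [7] that $f_\ell\to-\infty$ whenever (i) and (ii) both fail. By (7), this is true if the assertion about a limit point is omitted from (ii). If that assertion is kept, $f(x)=e^{-x}$ on $[0,\infty[$ is a counterexample, since it is bounded below and has no stationary point.

## 5 Limit points and strongly active variables

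In [7, Theorem 8.2], finite identification of the strongly active variables is derived for convergent iterates under the hypothesis $g_{\rm red}(x^\ell)\to0$. This is more than the convergence theorem provides. Part (ii) below shows that the hypothesis holds automatically. Part (i) uses a standard trapping argument; cf. [1].

**5.1 Corollary.** *Under the assumptions of Theorem 4.1, suppose that the iteration does not stop.*

*(i) Every limit point of the $x^\ell$ is stationary.*

*(ii) If $x^\ell\to\widehat x$, then $g_{\rm red}(x^\ell)\to0$, and for all large $\ell$,*

$$x_i^\ell=\underline x_i\ \text{ if }g_i(\widehat x)>0,\qquad x_i^\ell=\overline x_i\ \text{ if }g_i(\widehat x)<0.$$

*Proof.* If $\widehat x$ is a limit point, the $f_\ell$ decrease to $f(\widehat x)$. So by (7), $g_{\rm red}(x^\ell)\to0$ along a subsequence.

(i) Suppose that $\widehat x$ is not stationary. By Proposition 2.1, there are $r,\gamma>0$ with $\|g_{\rm red}(x)\|_*\ge\gamma$ for all $x\in\mathbf x$ with $\|x-\widehat x\|<r$. Put

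$$e_\ell:=\|x^\ell-\widehat x\|+\frac{f_\ell-f(\widehat x)}{\beta\kappa\gamma}.$$

If $e_\ell<r$, then $\|g_{\rm red}(x^\ell)\|_*\ge\gamma$, and (6) gives $e_{\ell+1}\le e_\ell$. Since $\widehat x$ is a limit point, $e_\ell<r$ holds for some $\ell$, and hence for all later ones. Thus $\|g_{\rm red}(x^\ell)\|_*\ge\gamma$ for all large $\ell$, a contradiction.

(ii) Let $g_i(\widehat x)\ne0$. For large $\ell$, $g_i^\ell$ has the sign of $g_i(\widehat x)$ and is bounded away from zero. Hence $i$ is strongly active at all late members of the above subsequence. By Proposition 3.2(ii), it is then strongly active at all late iterates. This gives the stated value of $x_i^\ell$, and $g_{\rm red}(x^\ell)_i=0$ for large $\ell$. If instead $g_i(\widehat x)=0$, then $|g_{\rm red}(x^\ell)_i|\le|g_i^\ell|\to0$. □

## 6 Remarks on the line search

**Cut steps cannot be ignored.** Proposition 10.3 of [7] concerns convergent points $x^\ell$, step sizes $\alpha_\ell\to0$, and directions $q^\ell\to q$ that are supported in $I_+(x^\ell)$ and satisfy $g_i(x^\ell)q_i^\ell\le0$. It asserts that

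$$\frac{\pi[x^\ell+\alpha_\ell q^\ell]-x^\ell}{\alpha_\ell\|q^\ell\|}\to q.$$

However, take $f(x)=x$ on $[0,\infty[$ with $x^\ell=1/\ell$, $q^\ell=-1$ and $\alpha_\ell=2/\ell$. The left side then equals $-\frac12$ for all $\ell$. Moreover, $\mu(\alpha_\ell)=\frac12$, so (4) accepts these arbitrarily short steps although $g_{\rm red}(x^\ell)=1$. Step 3 of our proof is what accounts for steps of this kind.

**Finding a step size.** The line search CLS [7, Algorithm 3.3] is studied further by Neumaier & Kimiaei [9]. For completeness we check that it terminates on the paths used here.

Without a maximal step size, CLS starts with some $\alpha>0$ and stops as soon as (4) holds. A rejected trial value is stored as $\underline\alpha$ if $\mu(\alpha)\ge\frac12$, and as $\overline\alpha$ otherwise. With a fixed $Q>1$, the second trial value is $\alpha/(2-2\mu(\alpha))$ if $\mu(\alpha)<1$, and $Q\alpha$ otherwise. Each later trial value is

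- $Q\alpha$, if no $\overline\alpha$ has been stored;
- $\alpha/(2-2\mu(\alpha))$, if no $\underline\alpha$ has been stored;
- $\sqrt{\underline\alpha\,\overline\alpha}$, if both have been stored.

**6.1 Proposition.** *In any iteration of Algorithm 3.1 in which $f$ is bounded below on the search path, CLS without a maximal step size finds an $\alpha$ with* (4) *after finitely many trials.*

*Proof.* The function $\mu$ is continuous for $\alpha>0$. It tends to 1 as $\alpha\to0$, since the path starts with tangent $q$. Suppose that all trials are rejected.

If no $\overline\alpha$ is ever stored, then $\alpha\to\infty$ with $\mu(\alpha)\ge\frac12$. Hence $f(\pi[x+\alpha q])\le f(x)+\frac12\alpha g^Tq\to-\infty$, contrary to the assumption.

If no $\underline\alpha$ is ever stored, then every trial has $\mu<\frac12$ and $\mu(1-\mu)<\beta$, hence $\mu<2\beta$. Each trial therefore multiplies $\alpha$ by a factor below $1/(2-4\beta)<1$. Thus $\alpha\to0$ and $\mu\to1$, contradicting $\mu<\frac12$.

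Otherwise, CLS eventually performs bisection in $\log\alpha$. Then $\underline\alpha$, $\overline\alpha$ and the trial values converge to a common limit $\alpha^*>0$, and $\mu(\alpha^*)=\frac12$ by continuity. Along the trial values, $\mu|\mu-1|\to\frac14>\beta$, so some trial is accepted, again a contradiction. □

Hence, if $f$ is bounded below on $\mathbf x$ and this line search is used, the line search assumption of Theorem 4.1 is satisfied automatically.
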